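\documentclass[times,sort&compress,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{A short conditioning proof of asymptotic normality for the multi-arm longitudinal rank-sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized clinical trials that compare several doses with one control commonly follow several outcomes over repeated visits. The multi-arm Longitudinal Rank-Sum Test (LRST) of Ghosh and Luo \cite{GL} summarizes such data by a vector of rank differences, and it rests on the joint asymptotic normality of that vector. The standard proof approximates the vector by its projection and must then show that a degenerate remainder is negligible. We give a proof without this step. Given the control arm, the vector is exactly a sum of independent bounded terms, and its conditional mean is another such sum. One Taylor estimate, used twice, yields the normal limit and its covariance matrix together. The only limit theorem quoted in this proof is L\'evy's continuity theorem. The argument covers the null and alternative hypotheses, ties, singular covariance matrices and any fixed number of arms. We also correct two misprints in the stated covariance formula.
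\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

In a randomized clinical trial for a progressive disease, each participant is usually scored on several scales at several visits. These scores are dependent, and they are often skewed or tied, which makes rank methods attractive. Ranking, however, makes the contributions of different participants dependent as well, and a shared control arm links the comparisons of the different doses. The ordinary central limit theorem therefore does not apply directly.

Three approaches to this dependence are in common use. The first is projection, which goes back to Hoeffding \cite{Hoeffding}, Lehmann \cite{Lehmann} and H\'ajek \cite{Hajek}; see \cite[Theorem~12.6]{vdV}. The statistic is replaced by a sum of independent variables, and a second-moment calculation shows that the error is of smaller order. This is the basis of the multivariate and multiple-comparison rank procedures in \cite{BMP,KHB}. The second approach combines Donsker's theorem with the functional delta method \cite{DFP}, and so requires weak convergence in function spaces. The third bounds cumulants of every order by counting connected configurations of indices \cite{Janson}. Of these, projection gives the simplest self-contained proof that we know.

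The Longitudinal Rank-Sum Test (LRST) was introduced for two arms by Xu, Ghosh and Luo \cite{XGL}, who derive its limit from the theory of U-statistics. Ghosh and Luo \cite{GL} extended it to several arms. Their main result, Theorem~1 of \cite{GL}, is the joint asymptotic normality of the rank differences between two treatment arms and a common control. Its proof quotes the two-arm theorem for each comparison and finds the cross-covariance by counting quadruples of indices. Since marginal normality does not imply joint normality, that argument also needs the general limit theorem for multivariate U-statistics.

We prove the theorem directly, by holding the control arm fixed. The treated participants then contribute independently, both within and across arms. Averaging over them leaves a sum of independent contributions from the controls. No projection or index counting is needed. The ingredients have precedents. The closest is due to Thorburn \cite{Thorburn}, who conditioned on one sample and used characteristic functions to prove a local limit theorem for the scalar Wilcoxon rank sum. Expressing a statistic through the placements of one sample among the other is the starting point of Orban and Wolfe \cite{OW}; see \cite{KLW} for the null limit when both samples grow. Combining a conditional normal limit with a normal limit for the conditional mean is familiar from two-phase sampling \cite{CR}. Our contribution is to reduce the full multivariate, multi-arm theorem, by these ideas, to two uses of one elementary inequality.

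Section~\ref{sec:methods} states the results: Section~\ref{sec:two} fixes the notation for one comparison, Section~\ref{sec:three} treats three arms, and Section~\ref{sec:many} treats any number of arms. Section~\ref{sec:examples} checks the covariance formula against exact calculations, and Section~\ref{sec:compare} compares the proof with the projection proof. Section~\ref{sec:conclusion} concludes. All proofs are in \ref{sec:proofs}.

\section{Methods\label{sec:methods}}

We first describe the comparison of one treatment arm with the control, and then the joint behavior of several comparisons. The control arm has index $0$, and treatment arms have indices $a,b\geq 1$.

\subsection{LRST for two arms\label{sec:two}}

The record of a participant is a $T\times K$ array, whose entry $(t,k)$ is the change from baseline in outcome $k$ at visit $t$. The control records $x_1,\ldots,x_{n_0}$ are copies of a random array $X$. The records $y_{a1},\ldots,y_{an_a}$ of arm $a$ are copies of a random array $Y_a$. All records, including the generic ones $X$ and $Y_a$, are independent. The entries within a record may have any joint distribution.

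For each $(t,k)$, pool the $N_a=n_0+n_a$ values from the control arm and arm $a$, and assign mid-ranks. The \emph{rank difference vector} $\bm R^{(a)}\in\mathbb R^T$ has as its $t$th coordinate the mean rank in arm $a$ minus the mean rank in the control arm, averaged over $k$. The relative treatment effect $\bm\theta^{(a)}\in\mathbb R^T$ has coordinates
\[
\theta^{(a)}_t=\frac1K\sum_{k=1}^K\bigl\{P(X_{tk}<Y_{atk})-P(X_{tk}>Y_{atk})\bigr\}.
\]

Let $F_{tk}(r)=P(X_{tk}<r)+\frac12P(X_{tk}=r)$ be the mid-distribution function of $X_{tk}$. For an array $y$, define $\bm F(y)\in[0,1]^T$ by
\[
F_t(y)=\frac1K\sum_{k=1}^K F_{tk}(y_{tk}).
\]
Define $\bm G_a$ in the same way from the law of $Y_a$. Let $\hat{\bm F}$ and $\hat{\bm G}_a$ be the versions built from the empirical laws of the control arm and of arm $a$. We write $J=(1,\ldots,1)^\top\in\mathbb R^T$.

\subsection{Results for three-arm trials\label{sec:three}}

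With two treatment arms, put $N=n_0+n_1+n_2$ and stack $\bm R^{(1)}$ and $\bm R^{(2)}$ into $\bm R\in\mathbb R^{2T}$. We assume that
\begin{equation}\label{eq:alloc}
N\to\infty,\qquad n_0/N\to\lambda_0>0,\qquad n_a/N\to\lambda_a>0\quad\text{for each treatment arm }a.
\end{equation}
This is the regime of \cite{GL}, whose formulas require the ratios $n_0/n_a$ to have finite nonzero limits. Put $\gamma_a=\lambda_0+\lambda_a$, and define the $T\times T$ matrices
\[
C^{(a,b)}=\Cov\bigl(\bm G_a(X),\bm G_b(X)\bigr),\qquad
D^{(a)}=\Cov\bigl(\bm F(Y_a),\bm F(Y_a)\bigr).
\]

\begin{theorem}\label{thm1}
The vector $\bm R$ is a multivariate U-statistic with $E\bm R^{(a)}=N_a\bm\theta^{(a)}/2$. Under \eqref{eq:alloc},
\[
\frac{\bm R-E\bm R}{\sqrt N}\ \xrightarrow{\ d\ }\ \mathcal N(\bm 0,\Sigma),
\]
where $\Sigma$, which may be singular, has the $T\times T$ blocks
\begin{equation}\label{eq:Sigma}
\Sigma^{(a,a)}=\frac{\gamma_a^2}{\lambda_0}\,C^{(a,a)}+\frac{\gamma_a^2}{\lambda_a}\,D^{(a)},\qquad
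\Sigma^{(a,b)}=\frac{\gamma_a\gamma_b}{\lambda_0}\,C^{(a,b)}\quad(a\neq b).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:dictionary}
This is Theorem~1 of \cite{GL}, where arms $0,1,2$ are called $x,y,z$. The entries of $C^{(1,1)}$, $C^{(2,2)}$, $C^{(1,2)}$, $D^{(1)}$ and $D^{(2)}$ are the averages over $k_1,k_2$ of the quantities denoted there by $c^{(x,y)}$, $c^{(x,z)}$, $c^{(x,y,z)}$, $d^{(x,y)}$ and $d^{(x,z)}$. With $\lambda_{x,y}=\lambda_0/\lambda_1$, the coefficients in \eqref{eq:Sigma} are
\[
\frac{\gamma_1^2}{\lambda_0}=(\lambda_x+\lambda_y)\Bigl(1+\frac1{\lambda_{x,y}}\Bigr),\qquad
\frac{\gamma_1^2}{\lambda_1}=(\lambda_x+\lambda_y)(1+\lambda_{x,y}),\qquad
\frac{\gamma_1\gamma_2}{\lambda_0}=\alpha_{x,y,z},
\]
and similarly for arm $2$.

The statement in \cite{GL} contains two misprints. Its diagonal blocks use the limit of $n_0/N_a$ where the limit of $n_0/n_a$ is needed; the two-arm formula in \cite{XGL} has the correct ratio. Its definition of $c^{(x,y,z)}$ has $Y$ in the second argument where $X$ is needed; the appendix of \cite{GL} has $X$.

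We have also made two conventions explicit. Tied data require mid-distribution functions. In the mean, $\lambda_0+\lambda_a$ is read as the exact proportion $N_a/N$, as in the proof in \cite{GL}. The limiting proportion may be used there precisely when $\sqrt N(N_a/N-\gamma_a)\bm\theta^{(a)}\to\bm 0$. Section~\ref{sec:examples} shows that both corrections and the convention on ties are necessary.
\end{remark}

The other two theorems of \cite{GL} follow with little further work. The null hypothesis is that $J^\top\bm\theta^{(a)}=0$ for every $a$, and the test statistic is
\[
\mathcal T=\max_a\frac{J^\top\bm R^{(a)}}{\sqrt{N J^\top\hat\Sigma^{(a,a)}J}},
\]
with $\hat\Sigma$ as in Theorem~\ref{thm3}. A ratio with zero denominator is set to zero. We scale each component to have unit asymptotic variance, as \cite{GL} intends; the displayed formulas there for $\mathcal T$ and $\rho$ differ from ours by powers of $T$.

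\begin{theorem}\label{thm2}
Assume \eqref{eq:alloc}, the null hypothesis, and $\sigma_a^2=J^\top\Sigma^{(a,a)}J>0$ for $a=1,2$. Then $\mathcal T$ converges in distribution to the maximum of a standard bivariate normal pair with correlation $\rho=J^\top\Sigma^{(1,2)}J/(\sigma_1\sigma_2)$. If $\rho>-1$, the limit has density
\[
f(r)=2\phi(r)\,\Phi\Bigl(r\sqrt{\frac{1-\rho}{1+\rho}}\Bigr),
\]
with $\phi$ the standard normal density and $\Phi$ its distribution function.
\end{theorem}

To estimate $\Sigma$, let $\hat C^{(a,b)}$ be the empirical cross-covariance matrix of the $n_0$ pairs $(\hat{\bm G}_a(x_i),\hat{\bm G}_b(x_i))$. Let $\hat D^{(a)}$ be the empirical covariance matrix of the $n_a$ vectors $\hat{\bm F}(y_{aj})$. The divisors are $n_0$ and $n_a$. Without ties, these are the moment estimators of \cite{GL}, averaged over $k_1,k_2$.

\begin{theorem}\label{thm3}
Under \eqref{eq:alloc}, $\hat C^{(a,b)}\to C^{(a,b)}$ and $\hat D^{(a)}\to D^{(a)}$ in probability. Hence the matrix $\hat\Sigma$, obtained by inserting these estimators and the observed allocation proportions into \eqref{eq:Sigma}, is consistent for $\Sigma$.
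\end{theorem}

Consistency before averaging over $k_1,k_2$ is a special case: regard each pair $(t,k)$ as a visit with a single outcome. The three theorems are proved in \ref{proof1}, \ref{proof2} and \ref{proof3}.

\subsection{Extension to more than three arms\label{sec:many}}

\begin{remark}
The proofs are written for any fixed number $A$ of treatment arms, with $N=n_0+\cdots+n_A$ and $\bm R\in\mathbb R^{AT}$. Theorems~\ref{thm1} and~\ref{thm3} hold unchanged. If every $\sigma_a$ is positive, the null limit of $\mathcal T$ is the maximum of $A$ jointly normal standard variables with correlations $J^\top\Sigma^{(a,b)}J/(\sigma_a\sigma_b)$. This gives the multi-arm extension described in \cite[Section~2.3]{GL}. The case $A=1$ of Theorem~\ref{thm1} is the two-arm theorem of \cite{XGL}.
\end{remark}

\section{Examples\label{sec:examples}}

Take $T=K=1$, and let all three arms have size $n$ and the same law. With $\tau=\Var F_{11}(X)$, formula \eqref{eq:Sigma} becomes
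\[
\Sigma=\frac{4\tau}{3}\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]

\subsection{Continuous outcomes}

Here $\tau=1/12$, so the limiting variance is $2/9$ and the limiting covariance is $1/9$. The classical variance of the Wilcoxon statistic gives $\Var(R^{(1)}/\sqrt N)=(2n+1)/(9n)$, in agreement. Read literally, the formulas of \cite{GL} give variance $\frac23(3+\frac32)\frac1{12}=\frac14$ and covariance $0$. Both corrections in Remark~\ref{rem:dictionary} are therefore needed.

\subsection{Binary outcomes}

For Bernoulli$(p)$ outcomes, $R^{(1)}$ is $n$ times the difference of the two sample means. Thus $\Var(R^{(1)}/\sqrt N)=2p(1-p)/3$. The mid-distribution function gives $\tau=p(1-p)/4$, in agreement. The right-continuous distribution function would give $\tau=p^3(1-p)$, which is wrong for every $p\in(0,1)$ other than $1/2$.

\section{Comparison with the Projection Proof\label{sec:compare}}

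Both proofs begin by writing $\bm R^{(a)}/N_a$ as the average of a kernel over all pairs of a control and a treated participant. In its shortest form, the projection proof continues as follows.
\begin{enumerate}
\item Split the kernel into its mean, two functions of one argument and a remainder, and check that the remainder is centered in each argument separately.
\item Expand the second moment of the averaged remainder over quadruples $(i,j,i',j')$, and show that the terms with $(i,j)\neq(i',j')$ vanish.
\item Discard the remainder by Chebyshev's inequality and Slutsky's lemma.
\item Apply the central limit theorem to what is left.
\end{enumerate}
Steps 1--3 serve to replace $\hat{\bm F}$ by $\bm F$ inside the statistic. The error made there is multiplied by $\sqrt N$. As $\hat{\bm F}-\bm F$ is itself of order $N^{-1/2}$, a cancellation has to be proved.

Our proof omits Steps 1--3. It replaces $\hat{\bm F}$ by $\bm F$ only inside a conditional variance, where there is no factor $\sqrt N$, so consistency of $\hat{\bm F}$ at any rate suffices. The projection approach needs this consistency too, for the covariance estimator. Our other estimate, Lemma~\ref{lem}, is the Taylor expansion behind Step 4. Thus the justification of the test rests on two estimates instead of three, and the one removed is the one specific to U-statistics.

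Projection remains the more general tool. It also handles unbounded kernels and gives an asymptotically linear representation, neither of which Theorem~\ref{thm1} requires.

\section{Conclusion\label{sec:conclusion}}

The joint asymptotic normality underlying the multi-arm LRST can be proved by averaging first over the treated participants and then over the controls. Each stage involves only a sum of independent bounded variables.

The proof also explains the covariance formula, which is the law of total variance. The matrices $D^{(a)}$ come from the variance given the control arm. They appear only in the diagonal blocks because the comparisons are then independent. The matrices $C^{(a,b)}$ come from the variance of the conditional mean, and they carry all the correlation between doses.

\appendix

\section{Proofs\label{sec:proofs}}

Throughout, $a$ and $b$ run over the treatment arms $1,\ldots,A$. We use L\'evy's continuity theorem \cite[Section~29]{Billingsley}: random vectors $W_N$ converge in distribution to $W$ if $Ee^{\ii u^\top W_N}\to Ee^{\ii u^\top W}$ for every $u$. We also use the standard estimate from the proof of the central limit theorem \cite[Section~27]{Billingsley}.

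\begin{lemma}\label{lem}
Let $W$ be a sum of at most $N$ independent real variables $\xi_j$ with $|\xi_j-E\xi_j|\leq\delta\leq1$. Then
\[
\bigl|Ee^{\ii W}-e^{\ii EW-\Var(W)/2}\bigr|\leq N\delta^3 .
\]
\end{lemma}

\begin{proof}
We may assume that $E\xi_j=0$. By Taylor's formula, $Ee^{\ii\xi_j}$ and $e^{-E\xi_j^2/2}$ differ from $1-E\xi_j^2/2$ by at most $\delta^3/6$ and $\delta^4/8$, respectively. Now use $|\prod z_j-\prod z_j'|\leq\sum|z_j-z_j'|$, which holds for complex numbers of modulus at most $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}\label{proof1}}

\begin{proof}
\emph{Ranks as signs.} The mid-rank of a member $r$ of a list $r_1,\ldots,r_m$ is $\frac{m+1}2+\frac12\sum_l\sgn(r-r_l)$. When these ranks are summed over one arm, the signs within that arm cancel. Since $1/n_0+1/n_a=N_a/(n_0n_a)$, we obtain
\begin{equation}\label{eq:U}
\bm R^{(a)}=\frac{N_a}{n_0n_a}\sum_{i=1}^{n_0}\sum_{j=1}^{n_a}\bm h(x_i,y_{aj}),\qquad
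h_t(x,y)=\frac1{2K}\sum_{k=1}^K\sgn(y_{tk}-x_{tk}).
\end{equation}
So $\bm R$ is the average of $(N_a\bm h(x_i,y_{aj_a}))_{a\leq A}$ over all choices $(i,j_1,\ldots,j_A)$ of one participant per arm. It is therefore a U-statistic with the stated mean. By the definition of mid-distribution functions,
\begin{equation}\label{eq:avg}
\frac1{n_0}\sum_i\bm h(x_i,y)=\hat{\bm F}(y)-\tfrac12J,\qquad
E\bm h(x,Y_a)=\tfrac12J-\bm G_a(x).
\end{equation}

\emph{Two sums of independent terms.} Fix $u=(u_1,\ldots,u_A)$ with $u_a\in\mathbb R^T$, and let $\mathcal X=(x_1,\ldots,x_{n_0})$. Put $S=u^\top\bm R/\sqrt N$, $M=E(S\mid\mathcal X)$ and $V=\Var(S\mid\mathcal X)$. By \eqref{eq:U} and \eqref{eq:avg},
\[
S=\sum_{a,j}\frac{N_a}{n_a\sqrt N}\,u_a^\top\bigl\{\hat{\bm F}(y_{aj})-\tfrac12J\bigr\},\qquad
M=\sum_i\Bigl[\sum_a\frac{N_a}{n_0\sqrt N}\,u_a^\top\bigl\{\tfrac12J-\bm G_a(x_i)\bigr\}\Bigr].
\]
The terms of $S$ are independent given $\mathcal X$, and the bracketed terms of $M$ are independent. By \eqref{eq:alloc}, all these terms are bounded by a nonrandom constant times $N^{-1/2}$. Adding variances gives
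\[
V=\sum_a\frac{N_a^2}{Nn_a}\Var\bigl(u_a^\top\hat{\bm F}(Y_a)\mid\mathcal X\bigr),\qquad
\Var M=\sum_{a,b}\frac{N_aN_b}{Nn_0}\,u_a^\top C^{(a,b)}u_b .
\]
For each fixed $y$, $\hat F_t(y)$ is an average of $n_0$ independent $[0,1]$-valued variables with mean $F_t(y)$, so its variance is at most $1/n_0$. Hence
\begin{equation}\label{eq:lln}
E\bigl|\hat F_t(Y_a)-F_t(Y_a)\bigr|\leq n_0^{-1/2}\to0 .
\end{equation}
As $|pq-p'q'|\leq|p-p'|+|q-q'|$ on $[0,1]$, the conditional first and second moments of $\hat{\bm F}(Y_a)$ converge in mean to those of $\bm F(Y_a)$, and so does its conditional covariance matrix. Thus
\begin{equation}\label{eq:var}
E|V-v|\to0\quad\text{and}\quad v+\Var M\to u^\top\Sigma u,\qquad
\text{where } v=\sum_a\frac{\gamma_a^2}{\lambda_a}\,u_a^\top D^{(a)}u_a .
\end{equation}

\emph{The limit.} Apply Lemma~\ref{lem} to $S$ given $\mathcal X$, then use $|e^{-V/2}-e^{-v/2}|\leq|V-v|$, and then apply Lemma~\ref{lem} to $M$. In both applications the error is at most a nonrandom constant times $N^{-1/2}$. Since $ES=EM$,
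\begin{align*}
Ee^{\ii(S-ES)}&=E\bigl[e^{\ii(M-EM)}e^{-V/2}\bigr]+o(1)\\
&=e^{-v/2}\,Ee^{\ii(M-EM)}+o(1)\\
&=e^{-(v+\Var M)/2}+o(1).
\end{align*}
By \eqref{eq:var}, this tends to $e^{-u^\top\Sigma u/2}$. As $u$ was arbitrary, L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}\label{proof2}}

\begin{proof}
Under the null hypothesis, $EJ^\top\bm R^{(a)}=0$. By Theorems~\ref{thm1} and~\ref{thm3} and Slutsky's lemma, the ratios defining $\mathcal T$ converge jointly to a centered normal vector $(\zeta_a)$ with covariances $J^\top\Sigma^{(a,b)}J/(\sigma_a\sigma_b)$. The maximum is continuous, so $\mathcal T$ converges in distribution to $\max_a\zeta_a$.

Let $A=2$ and $|\rho|<1$. Given $\zeta_1=r$, the law of $\zeta_2$ is $\mathcal N(\rho r,1-\rho^2)$. By symmetry,
\[
P\{\max(\zeta_1,\zeta_2)\leq s\}=2P(\zeta_2\leq\zeta_1\leq s)
=\int_{-\infty}^s2\phi(r)\,\Phi\Bigl(\frac{r-\rho r}{\sqrt{1-\rho^2}}\Bigr)\,dr ,
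\]
and the integrand is $f(r)$. If $\rho=1$, then $\zeta_1=\zeta_2$ almost surely and $f=\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}\label{proof3}}

\begin{proof}
Each $y_{aj}$ is independent of $\mathcal X$, so \eqref{eq:lln} holds with $y_{aj}$ in place of $Y_a$. By the product inequality following \eqref{eq:lln}, replacing $\hat{\bm F}$ by $\bm F$ changes each first and second empirical moment of the vectors $\hat{\bm F}(y_{aj})$ by at most $2n_0^{-1/2}$ in mean absolute value. After the replacement, these moments are averages of independent, identically distributed bounded variables, and they converge in probability to their expectations. Hence $\hat D^{(a)}\to D^{(a)}$ in probability.

Exchanging the roles of the arms in \eqref{eq:lln} gives $E|\hat G_{at}(x_i)-G_{at}(x_i)|\leq n_a^{-1/2}$. The same argument, applied to the pairs $(\hat{\bm G}_a(x_i),\hat{\bm G}_b(x_i))$, then gives $\hat C^{(a,b)}\to C^{(a,b)}$ in probability. Consistency of $\hat\Sigma$ follows from \eqref{eq:alloc} and \eqref{eq:Sigma}.
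\end{proof}

\end{document}
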